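\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mechanism}{Mechanism}[section]
\newtheorem{observation}{Observation}[section]
\newtheorem{example}{Example}[section]

\title{Strategyproof Facility Location with Private Agent Types:\\ Constant, Linear, or Unbounded}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider choosing $k$ distinct facilities from a finite candidate set, so as to minimize the total cost of $n$ agents with public locations in a metric space. Each agent has a private type, which is a normalized, monotone, sublinear function of its sorted distances to the chosen facilities. This includes the minimum, maximum and average, all ordered weighted averages, and all monotone symmetric norms. Gruszecki and Anshelevich asked which classes of types admit strategyproof mechanisms with good approximation ratios.

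We answer this for every fixed $k$ and every class of such types. The best ratio is $O(1)$, $\Theta(n)$, or infinite, according to whether one explicit parameter of the class is zero, positive and finite, or infinite. The upper bounds come from a deterministic mechanism that ignores the reports, while the lower bounds hold for randomized mechanisms on a line. For norms we give a $3$-approximation for all $k$, and show that no smaller constant works deterministically for all $k$. Finally, if facilities may share a location, every finite class in the linear case has a deterministic strategyproof mechanism whose ratio does not depend on $n$, and any such mechanism must use the reports.
\end{abstract}

\section{Introduction}

A planner who places several facilities, or selects a committee, often knows where the agents are but not how they judge an outcome. One resident uses only the nearest facility, another needs a backup, and a third visits them all. One voter wants a single close representative, while another cares about the median member of the committee. The planner can ask, but the agents will answer in their own interest. How close to optimal can the outcome be?

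Gruszecki and Anshelevich \cite{GA} studied this question when each agent privately cares about either its maximum or its average distance to the $k$ facilities. They gave a strategyproof $(3-2/k)$-approximation in every metric space. For a mix of minimum and sum agents, on the other hand, the bounds of Gai et al.\ \cite{Gai} are $7/6$ and $2n+1$, already for two facilities on a line. The paper \cite{GA} ends by asking which classes of agent types allow good strategyproof approximations, and suggests that the $\ell$-centrum types should be such a class. We give a classification.

\subsection{Individual Costs of Many Types}

Let $K=\{x\in\mathbb{R}^k: 0\le x_1\le\dots\le x_k\}$ be the set of sorted distance vectors, and let $\one=(1,\dots,1)$. A \emph{type} is a function $f:K\to\mathbb{R}_{\ge0}$ such that, for all $x,y\in K$ and $\alpha\ge0$,
\[
f(x)\le f(y)\text{ if }x\le y,\qquad f(\alpha x)=\alpha f(x),\qquad f(x+y)\le f(x)+f(y),\qquad f(\one)=1 .
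\]
Subadditivity is required only on sorted vectors, so the definition is broad. It includes every \emph{ordered weighted average} $\sum_t w_tx_t$, with arbitrary nonnegative weights summing to $1$. Special cases are the min type $x_1$, the $t$-th nearest type $x_t$, the max type $x_k$, the sum type $\frac1k\sum_t x_t$, and the $\ell$-centrum type, which averages the $\ell$ largest distances. The definition also includes every monotone symmetric norm scaled so that $f(\one)=1$. We call these the \emph{norm types}.

\subsection{Our Model}

Fix $k\ge2$ and a nonempty, possibly infinite, class $\T$ of types. A metric space with distance $d$ contains a set $\C$ of $n$ agents, whose locations may coincide, and a finite set $\F$ of at least $k$ possible facilities. A \emph{solution} is a set $A\subseteq\F$ of size $k$. For a point $x$, let $d_t(x,A)$ be its $t$-th smallest distance to a member of $A$, and let $D(x,A)=(d_1(x,A),\dots,d_k(x,A))$. Agent $i$ has a type $f_i\in\T$ and pays $f_i(D(i,A))$. The social cost is
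\[
\SC(A)=\sum_{i\in\C}f_i(D(i,A)),
\]
and $\OPT$ is its minimum over all solutions.

Everything is public except the types $f_i$. A mechanism receives a report from $\T$ from each agent and returns a solution, possibly at random. There are no payments. It is \emph{strategyproof} if no agent can lower its expected cost by a false report, whatever the others report. It is \emph{oblivious} if it ignores the reports, in which case it is strategyproof. It has \emph{ratio} $\rho\ge1$ if under truthful reports its expected social cost is always at most $\rho\cdot\OPT$.

\subsection{Our Contributions}\label{sec:contrib}

Our classification uses only a few values of each type. For $0\le t\le k$, let $e_t\in K$ consist of $t$ zeros followed by $k-t$ ones, and put
\[
h_f(t)=f(e_t),\qquad h(t)=\inf_{f\in\T}h_f(t).
\]
Thus $h_f(t)$ is the cost of having $t$ facilities at hand and all others at distance $1$. It is nonincreasing, with $h_f(0)=1$ and $h_f(k)=0$. Define
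\begin{equation}\label{eq:param}
q=\min\{t:h(t)=0\},\qquad p=\lfloor k/q\rfloor,\qquad s=\lfloor k/p\rfloor,\qquad
\Lambda=\sup_{f\in\T}\frac{h_f(s)}{h_f(k-q)},
\end{equation}
where $0/0=0$ and $a/0=\infty$ for $a>0$. Our main result (Theorem \ref{thm:main}) is that, for fixed $k$ and $\T$, the best strategyproof ratio is
\[
O(1)\ \text{ if }\Lambda=0,\qquad \Theta(n)\ \text{ if }0<\Lambda<\infty,\qquad \infty\ \text{ if }\Lambda=\infty\text{ and }n\ge3k .
\]
The upper bounds are deterministic, oblivious, and valid in every metric space. The lower bounds hold for all randomized strategyproof mechanisms on a line. So neither asking the agents nor randomizing changes the order of growth.

For a finite class the criterion is arithmetic. The \emph{rank} of $f$ is the least $r$ with $h_f(r)=0$, which is the number of nearby facilities the agent needs. Its \emph{capacity} is $\lfloor k/r\rfloor$, the number of far-apart agents of this type that one solution can serve. Then $q$ is the smallest rank in the class and $p$ is the largest capacity. \emph{A constant ratio is possible exactly when all types have the same capacity.} Otherwise the ratio is linear if every type of capacity below $p$ has rank above $k-q$, and infinite if not. As Table \ref{tab:ex} shows, similar types can be harder to mix than very different ones.

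\begin{table}[ht]
\centering
\begin{tabular}{lc}
\hline
Class of types & Best ratio\\
\hline
all norm types, including max, sum and $\ell$-centrum & at most $3$\\
min and max, or min and sum & $\Theta(n)$\\
min and second nearest, $k\ge3$ & $\infty$\\
4th and 5th nearest, $k=10$ & at most $5$\\
4th and 6th nearest, $k=10$ & $\infty$\\
4th and 7th nearest, $k=10$ & $\Theta(n)$\\
\hline
\end{tabular}
\caption{Examples, when the $k$ facilities must be distinct members of $\F$.}
\label{tab:ex}
\end{table}

Next we look for bounds that are also independent of $k$. For norm types, one oblivious choice is a $3$-approximation (Theorem \ref{thm:norm}). This confirms the suggestion of \cite{GA} about private $\ell$-centrum types. No deterministic strategyproof mechanism for norm types achieves a smaller constant for all $k$ (Theorem \ref{thm:three}). We also determine which ordered weighted averages can be mixed with max agents: the best deterministic ratio is bounded independently of $n$ and $k$ exactly when $h(\lfloor k/2\rfloor)$ stays bounded away from zero (Theorem \ref{thm:half}).

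Lastly, we allow any number of facilities at the same location. Here the reports become valuable. For every finite class with $0<\Lambda<\infty$, oblivious mechanisms still have ratio $\Omega(n)$, but a deterministic voting mechanism has a ratio independent of $n$ (Theorems \ref{thm:obl} and \ref{thm:vote}). For min and max agents this ratio is at most $50$, for every $k$ and every metric. For min and sum agents with two facilities placed anywhere on a line, it replaces the bound $2n+1$ by a constant.

\subsection{Related Work}

Approximate mechanism design without money for facility location goes back to Procaccia and Tennenholtz \cite{PT}; see \cite{survey} for a survey. Most of this work has private locations. Public locations with private sets of acceptable facilities are studied in \cite{SV,Li}. The closest papers to ours are \cite{GA} and \cite{Gai}, each of which treats one pair of types. We quote the bounds of \cite{Gai} as they are reported in \cite{GA}. The lower bounds for private types in these two papers are $1.186$ and $7/6$. Han and Anshelevich \cite{HA} show that one solution can be a $3$-approximation for several max and sum objectives at once, with all agents sharing a type in each objective.

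Caragiannis, Shah and Voudouris \cite{CSV} prove a trichotomy with the same three growth rates for a different problem. There, all agents have the same known type $x_t$, the distances are hidden, and the rule sees truthful rankings. The thresholds are $t=k/3$ and $t=k/2$. In our model a single type has ratio $1$, and the difficulty comes from mixing types and from incentives. Our linear lower bound shares with theirs the idea of setting a remote agent against a crowd. We also use the standard fact that agents with identical preferences cannot gain by lying together; see Lu et al.\ \cite{Lu}.

Our oblivious mechanism builds on the algorithm of Kumar and Raichel \cite{KR} for the single type $x_t$, which solves a $\lfloor k/t\rfloor$-median problem and opens the $t$ facilities nearest to each center. Lemma \ref{lem:pack} and the first half of Lemma \ref{lem:vector} are essentially theirs, and we use the proof of the former from \cite{CSV}. What we add to this algorithm is control of the distant facilities and an analysis for a whole class of types.

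\section{Unknown Agent Types from an Arbitrary Class}

In this section we prove the classification. The parameters $q,p,s,\Lambda$ are those of \eqref{eq:param}.

\begin{theorem}\label{thm:main}
Fix $k\ge2$ and a nonempty class $\T$ of types. Constants below may depend on $k$ and $\T$.
\begin{enumerate}
\item If $\Lambda=0$, a deterministic oblivious mechanism has ratio $O(1)$ in every metric space.
\item If $0<\Lambda<\infty$, a deterministic oblivious mechanism has ratio $O(n)$ in every metric space, and every randomized strategyproof mechanism has ratio $\Omega(n)$, even on a line.
\item If $\Lambda=\infty$, then for each $n\ge3k$ no randomized strategyproof mechanism has a finite ratio, even on a line.
\end{enumerate}
\end{theorem}

\paragraph{Notation:} In upper bound proofs, $O$ is an optimal solution and $\opt_i=f_i(D(i,O))$. For a set $Y$ of points, $d(i,Y)=\min_{y\in Y}d(i,y)$. For $x\in K$, let $x\wedge x_t=(x_1,\dots,x_t,x_t,\dots,x_t)$.

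\begin{observation}\label{obs:type}
For every type $f$, every $x\in K$ and $1\le t\le k$,
\[
h_f(t-1)\,x_t\ \le\ f(x)\ \le\ f(x\wedge x_t)+h_f(t)\,x_k\ \le\ x_t+h_f(t)\,x_k .
\]
In particular, if $h_f(t)=0$ then $f(x)=f(x\wedge x_t)\le x_t$, so $f$ depends only on $x_1,\dots,x_t$.
\end{observation}

This follows from $x_te_{t-1}\le x\le (x\wedge x_t)+x_ke_t$. Similarly, $x\le y+\|x-y\|_\infty\one$ shows that every type is $1$-Lipschitz in the maximum norm.

\begin{observation}\label{obs:meet}
For all agents $i,j$, we have $d(i,j)\le d_{k-q+1}(i,O)+d_q(j,O)$.
\end{observation}

Indeed, the $k-q+1$ members of $O$ nearest to $i$ must intersect the $q$ members nearest to $j$.

We begin with the upper bounds. The mechanism and the two lemmas below make sense for any integer $1\le p\le k$ with $s=\lfloor k/p\rfloor$. We will use them again with $p=1$ in Section \ref{sec:k}.

\begin{mechanism}\label{mech:cluster}
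Choose a nonempty set $Y$ of at most $p$ agents minimizing $\sum_{i}d(i,Y)$. For each $y\in Y$, select the $s$ facilities of $\F$ nearest to $y$. Then fix $y_0\in Y$, and add the unselected facility nearest to $y_0$ until $k$ facilities are selected.
\end{mechanism}

\begin{lemma}[\cite{KR,CSV}]\label{lem:pack}
Let $t$ be an integer with $k/(p+1)<t\le k$. There is a set $Z$ of at most $p$ agents such that every agent $i$ has some $z\in Z$ with $d_t(z,O)\le d_t(i,O)$ and $d(i,z)\le2d_t(i,O)$.
\end{lemma}

\begin{proof}
Scan the agents in nondecreasing order of $d_t(i,O)$. Add an agent to $Z$ if its $t$ nearest members of $O$ are disjoint from those of all agents already in $Z$. Then $|Z|\le k/t<p+1$. An agent $i\notin Z$ shares one of these members with an earlier $z\in Z$, so $d(i,z)\le d_t(i,O)+d_t(z,O)\le 2d_t(i,O)$.
\end{proof}

\begin{lemma}\label{lem:vector}
Let $A$ be the output of Mechanism \ref{mech:cluster}, and let $\Delta_i=\max_{y\in Y}d(i,y)$. For every agent $i$,
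\[
D(i,A)\le D(i,O)+2d(i,Y)\,\one+2\Delta_i\,e_s .
\]
\end{lemma}

\begin{proof}
First let $t\le s$, and let $y\in Y$ be nearest to $i$. Since $A$ contains the $s$ facilities nearest to $y$,
\begin{equation}\label{eq:near}
d_t(i,A)\le d(i,y)+d_t(y,A)\le d(i,y)+d_t(y,O)\le 2d(i,y)+d_t(i,O).
\end{equation}
Now let $t>s$. If $A$ contains the $t$ members of $O$ nearest to $i$, then $d_t(i,A)\le d_t(i,O)$. Otherwise some facility $o\notin A$ has $d(i,o)\le d_t(i,O)$. Each $a\in A$ was selected by some $y\in Y$ in preference to $o$, so $d(y,a)\le d(y,o)$. Hence $d(i,a)\le 2d(i,y)+d(i,o)\le 2\Delta_i+d_t(i,O)$ for every $a\in A$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $p$ be as in \eqref{eq:param}, and let $\gamma=h(\lfloor k/(p+1)\rfloor)$. Then $\gamma>0$. Mechanism \ref{mech:cluster} has ratio at most $1+4/\gamma$ if $\Lambda=0$, and at most $1+4/\gamma+2\Lambda+2n/h(q-1)$ if $\Lambda<\infty$.
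\end{theorem}

\begin{proof}
Let $t=\lfloor k/(p+1)\rfloor+1$. Since $(p+1)q>k$, we have $t\le q$ and so $\gamma\ge h(q-1)>0$. Observation \ref{obs:type} gives $d_t(i,O)\le\opt_i/\gamma$. By Lemma \ref{lem:pack} and the choice of $Y$, we get $\sum_i d(i,Y)\le2\OPT/\gamma$. Applying $f_i$ to Lemma \ref{lem:vector} and summing,
\begin{equation}\label{eq:upper}
\SC(A)\le\Big(1+\frac4\gamma\Big)\OPT+2\sum_{i\in\C}h_{f_i}(s)\,\Delta_i .
\end{equation}
If $\Lambda=0$, the last sum vanishes. If $\Lambda<\infty$, then $h_{f_i}(s)\le\min\{1,\Lambda h_{f_i}(k-q)\}$. By Observations \ref{obs:meet} and \ref{obs:type},
\[
h_{f_i}(s)\,\Delta_i\le \Lambda\,h_{f_i}(k-q)\,d_{k-q+1}(i,O)+\max_{y\in Y}d_q(y,O)\le\Lambda\,\opt_i+\frac{\OPT}{h(q-1)} .
\]
Summing over $i$ completes the proof.
\end{proof}

We now turn to the lower bounds. It is not enough to show that no single solution suits all type profiles, because a mechanism has two ways to learn the types. First, it can offer extra facilities that only demanding agents care about, so that the other agents have no reason to lie. Section \ref{sec:shared} exploits exactly this. Second, it can put a price on a report, by sending the reporter's facilities far away with a tiny probability.

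The next example rules out both. Every facility of a large block is the favorite of some agent, and $\F$ is so small that each large block keeps $q$ facilities in every solution. For the rest of this section assume $\Lambda>0$. Then $s<k$ and $p\ge2$, so $q\le s\le k/2\le k-q$.

\begin{example}\label{ex:blocks}
Let $n\ge3k$, let $r$ be an integer with $s<r\le k$, and let $L\ge\lambda\ge2k$. Since $pq\le k<pr$, the least integer $b$ with $br+(p-b)q>k$ satisfies $1\le b\le p$.

A \emph{block} is a row of facilities on the line at unit spacing, together with a \emph{seat} at $a+\frac14$ for each of its facilities $a$. From left to right, place $p-b$ \emph{small} blocks of $q$ facilities and then $b$ \emph{large} blocks of $r$ facilities. The gap between two consecutive blocks is $\lambda$ if both are small, and $L$ otherwise. Put one agent on one seat of each small block. Spread the other agents as evenly as possible over the seats of the large blocks.
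\end{example}

By the minimality of $b$, we have $1\le|\F|-k\le r-q$. So every solution omits some facility, and every solution contains at least $q$ facilities of each large block. Also $|\F|<2k$, so each seat of a large block holds at least $\lfloor (n-k)/(2k)\rfloor\ge1$ agents. Each block has diameter less than $k$, the small blocks together span at most $2k\lambda$, and the whole instance spans at most $2kL$.

The infimum $h(q)=0$ need not be attained, so we pass to a limit. Choose $f^1,f^2,\ldots\in\T$ with $h_{f^\nu}(q)\to0$. Types are $1$-Lipschitz and vanish at $0$, so by the Arzel\`a--Ascoli theorem we may assume that $f^\nu$ converges pointwise. The limit $f$ is a type with $h_f(q)=0$ and $h_f(q-1)\ge h(q-1)$. For a finite class, $f$ is simply a member of rank $q$. By Observation \ref{obs:type}, an agent of type $f$ pays at most $k$ whenever $q$ facilities of its block are chosen. In a large block this is always so.

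\begin{lemma}\label{lem:key}
Suppose a randomized strategyproof mechanism has ratio $\rho<\infty$ for $n\ge3k$ agents on a line. Consider Example \ref{ex:blocks} with $\lambda=2\rho nk/h(q-1)$, and let $g\in\T$. Write $\SC_J$ for the social cost when the agents in $J$ have type $g$ and all others have type $f$. Then there are a large block $B$ and a seat $x$ of $B$ such that, for every set $J$ of agents at $x$ and every solution $A^*$,
\[
\frac{|J|\,h_g(r-1)\,L}{32k^3}\le\rho\cdot\SC_J(A^*).
\]
\end{lemma}

\begin{proof}
For $J\subseteq\C$, let $\mu_J^\nu$ be the output distribution when $J$ reports $g$ and the others report $f^\nu$. There are finitely many sets $J$ and finitely many solutions. So along a subsequence, each $\mu_J^\nu$ converges to a distribution $\mu_J$. The approximation guarantee and strategyproofness pass to the limit:
\begin{align}
\mathbb{E}_{A\sim\mu_J}\SC_J(A)&\le\rho\cdot\SC_J(A^*) &&\text{for every solution }A^*,\label{eq:apx}\\
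\mathbb{E}_{A\sim\mu_J}f(D(i,A))&\le\mathbb{E}_{A\sim\mu_{J\cup\{i\}}}f(D(i,A)) &&\text{for every }i\notin J.\label{eq:ic}
\end{align}

\smallskip\noindent\textbf{Step 1: some facility of a large block is often omitted.}
As $pq\le k$, some solution has at least $q$ facilities in every block. Its cost $\SC_\emptyset$ is at most $nk$, so the expected cost under $\mu_\emptyset$ is at most $\rho nk$. If a facility of a small block is omitted, the agent there pays at least $h(q-1)\lambda=2\rho nk$. This therefore has probability at most $1/2$. In all other outcomes a facility of a large block is omitted. There are fewer than $2k$ such facilities, so $\mu_\emptyset$ omits one of them, say $a$, with probability at least $1/(4k)$. Let $B$ be its block, viewed as a set of facilities, and let $x=a+\frac14$.

\smallskip\noindent\textbf{Step 2: agents of type $f$ at $x$ notice the omission.}
Let $u_1<\dots<u_r$ be the distances from $x$ to $B$, where $u_1=\frac14$ belongs to $a$. They are distinct odd multiples of $\frac14$ and are less than $k$. Hence $u_{t+1}\ge u_t+\frac12\ge(1+\frac1{2k})u_t$. Put
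\[
\varphi(A)=f(D(x,A)),\qquad \varphi_0=f(u_1,\dots,u_q,u_q,\dots,u_q)\ge\tfrac14 .
\]
The value $\varphi(A)$ depends only on the $q$ members of $A$ nearest to $x$, and these lie in $B$. So $\varphi_0\le\varphi(A)\le k$ for every $A$, and $\varphi(A)=\varphi_0$ if $B\subseteq A$. If $a\notin A$, then $d_t(x,A)\ge u_{t+1}$ for all $t\le q$. By monotonicity and homogeneity, in that case $\varphi(A)\ge(1+\frac1{2k})\varphi_0\ge\varphi_0+\frac1{8k}$. With Step 1, this gives
\[
\mathbb{E}_{\mu_\emptyset}\varphi\ge\varphi_0+\frac1{32k^2}.
\]

\smallskip\noindent\textbf{Step 3: reports from $x$ cannot complete the block.}
Let $J$ be a set of agents at $x$. Adding its members one at a time in \eqref{eq:ic} gives $\mathbb{E}_{\mu_J}\varphi\ge\mathbb{E}_{\mu_\emptyset}\varphi$. On the other hand, $\mathbb{E}_{\mu_J}\varphi\le\varphi_0+k\Pr_{\mu_J}[B\not\subseteq A]$. Therefore
\[
\Pr_{\mu_J}[B\not\subseteq A]\ge\frac1{32k^3}.
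\]
When $B\not\subseteq A$ we have $d_r(x,A)\ge L$, so each agent of type $g$ at $x$ pays at least $h_g(r-1)L$. The lemma now follows from \eqref{eq:apx}.
\end{proof}

Both lower bounds follow from this lemma. For the first we change the type of a crowd, and for the second the type of a single agent.

\begin{theorem}\label{thm:lower}
Suppose $\Lambda>0$, and a randomized strategyproof mechanism has ratio $\rho<\infty$ for $n\ge3k$ agents on a line. Then
\begin{enumerate}
\item[(i)] $\rho\ge c\,\lfloor (n-k)/(2k)\rfloor$, where $c>0$ depends only on $k$ and $\T$;
\item[(ii)] $\Lambda\le(64k^4\rho)^k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $g\in\T$ with $h_g(s)>0$, and let $r>s$ be its rank. In Lemma \ref{lem:key}, let $J$ contain all agents at $x$, and let $A^*$ be any solution containing $B$. Since $h_g(r)=0$, the agents of $J$ pay at most $k$, as do all other agents in large blocks. There are at most $k$ agents in small blocks, and each pays at most $2kL$. Thus
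\[
\Big\lfloor\frac{n-k}{2k}\Big\rfloor\frac{h_g(r-1)L}{32k^3}\le\rho\,(nk+2k^2L).
\]
Letting $L\to\infty$ gives the claim with $c=h_g(r-1)/(64k^5)$.

(ii) Take any $g\in\T$ and any $r$ with $s<r\le k-q$. Let $J$ be one agent at $x$. Since $r+q\le k$, we can choose $A^*$ to contain $B$ and, if there are small blocks, one entire small block. Each agent in a small block now pays at most $2k\lambda$. By Observation \ref{obs:type}, the agent in $J$ pays at most $k+2kL\,h_g(r)$. Thus
\[
\frac{h_g(r-1)L}{32k^3}\le\rho\,\big(nk+2k^2\lambda+2kL\,h_g(r)\big).
\]
Here $\lambda$ does not depend on $L$, so letting $L\to\infty$ gives $h_g(r-1)\le64k^4\rho\,h_g(r)$. Chaining these inequalities over $r=s+1,\dots,k-q$ yields $h_g(s)\le(64k^4\rho)^k\,h_g(k-q)$ for every $g\in\T$. If $s=k-q$, this last inequality is trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bounds are Theorem \ref{thm:upper}. The linear lower bound is Theorem \ref{thm:lower}(i). By Theorem \ref{thm:lower}(ii), a finite ratio for any $n\ge3k$ forces $\Lambda<\infty$.
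\end{proof}

For a finite class, $\Lambda=0$ means that every rank $r$ is at most $s$, or equivalently that $\lfloor k/r\rfloor=p$. Likewise, $\Lambda<\infty$ means that no rank satisfies $s<r\le k-q$. This is the criterion described in Section \ref{sec:contrib}.

\section{Bounds Independent of the Number of Facilities}\label{sec:k}

The constants in Theorem \ref{thm:main} may depend on $k$. We now consider two families of classes for which this dependence can be settled, starting with norms.

\begin{theorem}\label{thm:norm}
Let $y\in\F$ minimize $\sum_i d(i,y)$. In every metric space and for every $k$, the $k$ facilities nearest to $y$ form a $3$-approximation for every assignment of norm types to the agents.
\end{theorem}

\begin{proof}
Let $A$ be this solution. Inequality \eqref{eq:near} holds for all $t\le k$, so $\SC(A)\le\OPT+2\sum_i d(i,y)$. Averaging a vector over all permutations of its coordinates shows that a norm type satisfies $f(x)\ge\frac1k\sum_t x_t$. Therefore $\sum_i d(i,y)\le\frac1k\sum_{o\in O}\sum_i d(i,o)\le\OPT$.
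\end{proof}

To show that $3$ is optimal, we build an instance in which an agent's type changes the strength of its preferences but not their order.

\begin{example}\label{ex:norm}
Fix an integer $m\ge2$. Let $\sigma_t=m^{3(m-t)}$ for $0\le t<m$, let $k=\sigma_0$, and let $\xi=1/(2mk)$. The facilities are numbered $1,\dots,mk$ and split into groups $G_j$ of size $k$, for $j\in\mathbb{Z}_m$. The agents form $m$ cohorts of equal size, indexed by $c\in\mathbb{Z}_m$. Cohort $c$ has one agent for each tuple of sets $S_j\subseteq G_j$ with $|S_j|=\sigma_{(j+c)\bmod m}$. The facilities in these sets are \emph{far} from that agent, and the others are \emph{near}.

Set $d(i,a)=3+\xi^a$ if facility $a$ is far from agent $i$, and $d(i,a)=1+\xi^a$ otherwise. Distinct agents are at distance $2$, and distinct facilities $a,a'$ are at distance $2+\xi^a+\xi^{a'}$. For $0\le t<m$, let $\ell_t=\sigma_t/m^2$, and let the type $g_t$ be $1-\frac1m$ times the $\ell_t$-centrum type plus $\frac1m$ times the sum type.
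\end{example}

Without the terms $\xi^a$, every triangle has side lengths $(2,2,2)$, $(2,1,1)$, $(2,1,3)$ or $(2,3,3)$. Adding $\xi^a$ to all distances from $a$ preserves the triangle inequality, so $d$ is a metric. Each $g_t$ is a norm type. It is also an ordered weighted average whose weights are all at least $2\xi$.

\begin{lemma}\label{lem:const}
On Example \ref{ex:norm}, a deterministic strategyproof mechanism returns the same solution for all reports from $\{g_0,\dots,g_{m-1}\}$.
\end{lemma}

\begin{proof}
Fix an agent $i$ and solutions $A\ne A'$. We show that $i$ strictly prefers the same one of them under every type $g_t$. If $A$ has more facilities far from $i$ than $A'$ has, then the cost of $A$ exceeds that of $A'$ by at least $2\cdot2\xi-\xi>0$.

Suppose the two numbers are equal. Let $a$ be the lowest-numbered facility in exactly one of the solutions, say in $A$. The sorted list of distances has the near facilities first and then the far ones, each part in decreasing order of number. So facilities numbered below $a$ occupy the same positions in both lists, and their terms cancel. The base distances $1$ and $3$ also cancel. The remaining terms contribute at least $2\xi\cdot\xi^a$ for $A$ and at most $\xi^{a+1}$ for $A'$. Hence $A'$ is strictly better.

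If a change in the report of $i$ switched the outcome between two distinct solutions, then the type receiving the worse one would gain by lying. So no single report affects the outcome, and the outcome is constant.
\end{proof}

\begin{theorem}\label{thm:three}
For every $\varepsilon>0$, there are $k$, a finite class of norm types, and a metric instance on which every deterministic strategyproof mechanism has ratio at least $3-\varepsilon$.
\end{theorem}

\begin{proof}
Let $A$ be the solution from Lemma \ref{lem:const}, and choose $j$ with $|A\cap G_j|\ge k/m$. Give cohort $c$ the type $g_t$ with $t=(j+c)\bmod m$. We compare $A$ with the solution $G_{j+1}$.

Consider a cohort with $t\le m-2$. Each of its agents has exactly $\sigma_{t+1}=\ell_t/m$ far facilities in $G_{j+1}$. Since $g_t$ is at most the $\ell_t$-centrum type, the agent pays at most $1+2/m+\xi$. Agents of the one remaining cohort pay at most $3+\xi$. So the average cost of $G_{j+1}$ is at most $1+5/m$.

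For a uniformly random agent in a cohort with $t\le m-2$, the number $X=|A\cap S_j|$ is hypergeometric. Its mean $\mu$ satisfies $\mu\ge\sigma_t/m\ge\max\{2\ell_t,4m\}$, and its variance is at most $\mu$. Chebyshev's inequality gives $\Pr[X<\ell_t]\le4/\mu\le1/m$. An agent with $X\ge\ell_t$ pays at least $3(1-1/m)$ for $A$. So the average cost of $A$ is at least $3(1-1/m)^3$. The ratio is at least $3(1-1/m)^3/(1+5/m)$, which tends to $3$.
\end{proof}

Norms are not the only types that mix well with max agents. Among ordered weighted averages, what matters is the weight placed on the farther half of the facilities.

\begin{theorem}\label{thm:half}
Let $\T$ be a class of ordered weighted averages that contains the max type, and let $\gamma=h(\lfloor k/2\rfloor)$. Let $\rho^*$ be the infimum of the ratios that deterministic strategyproof mechanisms can guarantee over all $n$ and all metric spaces. If $\gamma=0$, then $\rho^*=\infty$. Otherwise
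\[
\frac1{4\sqrt\gamma}\le\rho^*\le1+\frac4\gamma .
\]
\end{theorem}

\begin{proof}
If $\gamma=0$, then $p\ge2$ and $s<k$. The max type then makes $\Lambda>0$, and Theorem \ref{thm:lower}(i) applies. Now let $\gamma>0$. Running Mechanism \ref{mech:cluster} with $p=1$ and $s=k$ gives \eqref{eq:upper} with a vanishing last sum, which is the upper bound.

For the lower bound, take $f\in\T$ and put $\varepsilon=h_f(\lfloor k/2\rfloor)>0$. The rank $r$ of $f$ exceeds $k/2$, and its weight $w_r$ is positive. Let $W=\lceil1/(2\sqrt\varepsilon)\rceil$ and $0<\eta<1/4$. On a line, place a set $B$ of $k$ facilities at distinct points of $(0,\eta)$, and $\lfloor k/2\rfloor$ more in $(1-\eta,1)$. Place $W$ agents at $0$, $W$ agents at $\eta$, and one agent at $1$. Let $A$ be the output when all have type $f$.

\smallskip\noindent\textbf{Case 1:} $A=B$. The agent at $1$ pays at least $1-\eta$. By Observation \ref{obs:type}, a solution with $\lfloor k/2\rfloor$ facilities near $1$ costs each agent at most $\eta+\varepsilon$. So the ratio is at least $(1-\eta)/((2W+1)(\eta+\varepsilon))$.

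\smallskip\noindent\textbf{Case 2:} $A$ omits some $a\in B$. Since $2r>k$, this facility is among the $r$ nearest to some $x\in\{0,\eta\}$. Then $D(x,A)\ge D(x,B)$, with strict inequality in coordinate $r$. So type $f$ at $x$ strictly prefers $B$ to $A$. Change the agents at $x$ to the max type one at a time. By strategyproofness, the cost of the outcome to type $f$ at $x$ never decreases, so the final outcome is not $B$. Its social cost is at least $W(1-2\eta)$, while that of $B$ is at most $2W\eta+1$.

\smallskip
Letting $\eta\to0$ gives $\rho^*\ge\min\{W,\,1/((2W+1)\varepsilon)\}$. Since $2W+1\le4/\sqrt\varepsilon$, this is at least $1/(4\sqrt\varepsilon)$. Finally, choose $f$ so that $\varepsilon$ approaches $\gamma$.
\end{proof}

\section{Shared Locations}\label{sec:shared}

In this section a solution is a \emph{multiset} of $k$ points of $\F$, so facilities may be placed on top of each other. The set $\F$ may be a finite subset of any metric space, or a whole Euclidean space, such as the line. The upper bounds above remain valid, but the lower bounds do not.

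Let $\T$ be finite with $0<\Lambda<\infty$. Call a type \emph{local} if its rank is at most $s$, and \emph{global} otherwise. Global types exist, and their ranks exceed $k-q$. Let $\beta>0$ be the minimum of $h(q-1)$ and the values $h_f(k-q)$ over global $f\in\T$. We first note that sharing does not help oblivious mechanisms.

\begin{theorem}\label{thm:obl}
Let $\T$ be finite with $0<\Lambda<\infty$. With shared locations, every randomized oblivious mechanism has ratio $\Omega(n)$, even on a line.
\end{theorem}

\begin{proof}
Let $\F$ contain $1,\dots,p$, and recall that $p\ge2$. Put $n-p+1$ agents at $1$ and one agent at each of $2,\dots,p$. If all have rank $q$, then $\OPT=0$. So a mechanism with finite ratio almost surely puts at least $q$ facilities at each of these points. Now give the agents at $1$ a global type. Each pays at least $\beta$, while placing all facilities at $1$ has social cost at most $p^2$.
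\end{proof}

The following mechanism lets global agents vote to pull outlying facilities back to a center. An agent votes only on facilities that would be of no use to it if its type were local.

\begin{mechanism}\label{mech:vote}
Choose a nonempty set $Y\subseteq\F$ of at most $p$ points minimizing $\sum_i d(i,Y)$, and then $c\in Y$ minimizing $\sum_i d(i,c)$. Break ties without using the reports. For each $z\in Y\setminus\{c\}$, let
\[
W_z=\{i\in\C: d(i,c)>d(c,z)/2\}.
\]
Call $z$ \emph{closed} if at least $|W_z|$ agents outside $W_z$ report a global type, and \emph{open} otherwise. Place $s$ facilities at each open $z$, and all remaining facilities at $c$.
\end{mechanism}

Since $ps\le k$, the center $c$ always receives at least $s$ facilities.

\begin{theorem}\label{thm:vote}
Let $\T$ be finite with $0<\Lambda<\infty$. With shared locations, Mechanism \ref{mech:vote} is strategyproof and has ratio at most $50/\beta$.
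\end{theorem}

\begin{proof}
The report of agent $i$ can affect $z$ only if $i\notin W_z$, and then $d(i,c)\le d(i,z)$. As $c$ always holds at least $s$ facilities, moving further facilities between such a point $z$ and $c$ does not change the $s$ smallest distances of $i$. So by Observation \ref{obs:type}, the cost of a local agent does not depend on its report. A global agent can change the outcome only by reporting a local type. This can only move facilities from $c$ to such points $z$, which does not lower its cost. Thus the mechanism is strategyproof.

For the ratio, let $U=\OPT/\beta$ and $\delta_i=d(i,c)$. Let $y_i\in Y$ be nearest to $i$. Let $G$ be the set of global agents, and let $H$ consist of the $|G|$ agents farthest from $c$, with ties broken arbitrarily. By Observations \ref{obs:type} and \ref{obs:meet},
\begin{equation}\label{eq:pair}
d(i,j)\le(\opt_i+\opt_j)/\beta\qquad\text{for all }i\in G,\ j\in\C .
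\end{equation}
We claim that
\begin{equation}\label{eq:sums}
\sum_{i\in\C}d(i,Y)\le3U,\qquad\sum_{i\in G}\delta_i\le7U,\qquad\sum_{i\in H}\delta_i\le8U .
\end{equation}
For the first bound, apply Lemma \ref{lem:pack} with $t=q$, and replace each agent of $Z$ by its nearest member of $O$. Every agent $i$ is within $3d_q(i,O)\le3\opt_i/\beta$ of the resulting set of at most $p$ points. For the second bound, the choice of $c$ gives
\[
n\delta_i\le\sum_{j}d(i,j)+\sum_j d(j,c)\le\sum_j d(i,j)+\sum_j d(j,y_i)\le2\sum_j d(i,j)+n\,d(i,Y).
\]
Summing over $i\in G$ and using \eqref{eq:pair} gives $\sum_{i\in G}\delta_i\le4U+3U$. For the third bound, match $H\setminus G$ with $G\setminus H$. The pairs are disjoint, so by \eqref{eq:pair} their distances sum to at most $U$. Hence $\sum_{i\in H}\delta_i\le\sum_{i\in G}\delta_i+U$. This proves \eqref{eq:sums}.

Each $W_z$ consists of all agents beyond a certain distance from $c$. So $W_z\subseteq H$ if $|W_z|\le|G|$, and $H\subseteq W_z$ otherwise.

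\smallskip\noindent\textbf{Local agents.} A local agent $i$ pays at most its $s$-th smallest distance, which is at most $\delta_i$. If $y_i$ is open or equals $c$, it pays at most $d(i,Y)$. The same holds if $y_i$ is closed and $i\notin W_{y_i}$, since then $\delta_i\le d(i,y_i)$. In the remaining case, $y_i$ is closed and $i\in W_{y_i}$. Then $|W_{y_i}|\le|G|$, so $i\in H$. By \eqref{eq:sums}, the local agents pay at most $3U+8U$ in total.

\smallskip\noindent\textbf{Global agents.} Let $R$ be the largest distance from $c$ to an open point, or $0$ if there is none. A global agent $i$ pays at most $\delta_i+R$. Suppose $R$ is attained at the open point $z$. Then $|G\setminus W_z|<|W_z|$, so $|G|<2|W_z|$. Hence at least $|G|/2$ members of $H$ lie in $W_z$, and each of them has $\delta_i>R/2$. This gives $|G|R/4\le8U$. So the global agents pay at most $7U+32U$ in total.

\smallskip
Altogether the social cost is at most $50U$.
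\end{proof}

For min and max agents we have $\beta=1$, so the ratio is at most $50$ for every $k$. For min and sum agents we have $\beta=1/k$, so for two facilities the ratio is at most $100$. Charging sum agents their total distance instead of their average leaves the incentives unchanged and at most doubles the latter bound. We have not tried to optimize these constants.

\section{Conclusion}

We classified all classes of normalized, monotone, sublinear agent types by the order of growth of their best strategyproof ratio, when agent locations are public and $k$ distinct facilities are chosen from a finite set. In this setting the planner needs to know which types are possible, but gains at most a constant factor in the worst-case ratio by asking who has which. With shared locations, asking can save a factor of order $n$.

Several questions remain. Theorem \ref{thm:three} uses many norm types, and we do not determine the exact constant for max and sum agents alone. We also do not know the best randomized constant for norms. Finally, with shared locations we leave open the classes with $\Lambda=\infty$ and the infinite classes with $0<\Lambda<\infty$. It would be interesting to know whether randomization then gives a ratio independent of $n$ for every finite class.

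\begin{thebibliography}{99}

\bibitem{CSV} I.~Caragiannis, N.~Shah, and A.~A.~Voudouris. The metric distortion of multiwinner voting. \emph{Artificial Intelligence}, 2022. arXiv:2201.13332.

\bibitem{survey} H.~Chan, A.~Filos-Ratsikas, B.~Li, M.~Li, and C.~Wang. Mechanism design for facility location problems: A survey. In \emph{IJCAI}, 2021. arXiv:2106.03457.

\bibitem{Gai} L.~Gai, M.~Liang, and C.~Wang. Two-facility-location games with mixed types of agents. \emph{Applied Mathematics and Computation}, 2024.

\bibitem{GA} Y.~Gruszecki and E.~Anshelevich. Strategyproof facility location and committee selection with mixed max and sum agent types. arXiv:2606.26074, 2026.

\bibitem{HA} Y.~Han and E.~Anshelevich. Compatibility of max and sum objectives for committee selection and $k$-facility location. arXiv:2507.17063, 2025.

\bibitem{KR} N.~Kumar and B.~Raichel. Fault tolerant clustering revisited. arXiv:1307.2520, 2013.

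\bibitem{Li} M.~Li, P.~Lu, Y.~Yao, and J.~Zhang. Strategyproof mechanism for two heterogeneous facilities with constant approximation ratio. In \emph{IJCAI}, 2020. arXiv:1907.08918.

\bibitem{Lu} P.~Lu, X.~Sun, Y.~Wang, and Z.~A.~Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. In \emph{ACM EC}, 2010.

\bibitem{PT} A.~D.~Procaccia and M.~Tennenholtz. Approximate mechanism design without money. \emph{ACM Transactions on Economics and Computation}, 2013.

\bibitem{SV} P.~Serafino and C.~Ventre. Heterogeneous facility location without money. \emph{Theoretical Computer Science}, 2016.

\end{thebibliography}

\end{document}
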